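\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\spn}{\mathrm{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{\hfill\rule{1ex}{1.5ex}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\title{Model-dependent generalization bounds for\\
least-norm interpolation are asymptotically trivial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

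\maketitle

\begin{abstract}
We ask how small a valid bound on the excess risk of the least-norm
interpolant $h$ can be if it is computed from $h$, the sample size and the
confidence parameter $\delta$. Bartlett and Long showed that, under a
regularity condition, such a bound exceeds a small constant for some
distributions with benign overfitting, at most sample sizes. We determine
the optimal value asymptotically. For every Gaussian linear model that meets
the standard conditions for benign overfitting, at all large sample sizes and
with no regularity condition, a bound that is valid for unit-scale
distributions is at least $(1-o(1))(1+\|h\|^2)$ with probability
$1-\delta-o(1)$. The quantity $1+\|h\|^2$ tends to infinity, and it is the
trivial bound, which makes no use of training. Validity is needed only for
mixtures of two centered Gaussians. If it is required only for single
centered Gaussians, the best possible bound has order $1/\delta^2$. A
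constant gap remains even when the bound is also given the training error,
the noise level and the regression function.
\end{abstract}

\section{Introduction}

A prediction rule can fit noisy training data exactly and still predict
well. This was observed for deep networks~\citep{zhang}, and it is understood
in detail for least-norm interpolation in linear regression, where it is
governed by the spectrum of the population covariance~\citep{bllt}. The
guarantees that explain it refer to the unknown distribution. Many bounds of
statistical learning theory instead refer only to the learned model, for
example through its norm. Can a bound of that kind say anything useful about
an interpolant?

The first negative answers concerned a proof technique.
\citet{nk} exhibited a failure of two-sided uniform convergence, and
\citet{ndr} and \citet{zss} found related failures in linear regression.
\citet{bl}, whose work is the closest to ours, treated bounds
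$\eps(h,n,\delta)$ regardless of how they are proved. They assumed that the
bound holds for all sub-Gaussian distributions of unit scale, and that it is
``bounded-antimonotonic'': increasing $n$ by a factor of at most two
increases it by at most a constant factor. They constructed distributions for
which the excess risk vanishes while, for most $n$, the bound exceeds a small
constant with probability at least $1/2$. \citet{kzss} then proved tight
norm-based bounds that use the trace of the population covariance. They also
pointed out that the lower bound of Bartlett and Long does not cover bounds
that use the training error or the noise level, or bounds on the
generalization gap.

Other impossibility results allow access to the whole sample.
\citet{gnsw} showed, for classification on finite domains, that bounds in
over-parameterized settings must be loose on part of a family of
distributions. \citet{kv} and \citet{mlb} showed that noisy labels in high
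dimension can be indistinguishable from noiseless linear ones. The gaps in
these results are limited by the range of the loss or by the variance of the
labels. They leave open the size of the best model-dependent bound for a
given regression problem.

In this paper we find that size. For a centered unit-scale distribution,
every linear predictor $\theta$ has risk at most $1+\|\theta\|^2$. We show
that, on \emph{every} Gaussian linear model satisfying the usual conditions
for benign overfitting, no valid model-dependent bound improves on this even
by a constant factor. The bound may be designed for the distribution at hand,
it may depend arbitrarily on $n$, and it may use the training error. The
result applies to the generalization gap as well as to the excess risk. For
the covariances used by Bartlett and Long, it gives a lower bound of order
$n^3$ in place of a constant.

This result requires validity only for mixtures of two Gaussians, so it is
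natural to ask what happens with one. We show that the answer changes: the
best bound then has order $1/\delta^2$, however large $\|h\|$ is. It still
cannot tend to zero, even if the covariance is the only unknown feature of
the distribution.

Our starting point is an idea of Bartlett and Long: build a harmful
distribution out of a larger sample from the benign one. They resample its
points, and the resulting repetitions change the effective sample size. This
is the reason for their regularity condition and their exceptional sample
sizes. We take random \emph{linear combinations} of the points instead. The
interpolant depends only on the linear span of the labeled examples, and $n$
random combinations of a Gaussian sample have a span with the same law as
that of $n$ fresh examples. Rescaling individual examples does not change the
span either. We can therefore concentrate the labels in a few examples and
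magnify the others. This barely affects the law of $h$, but it gives the test
distribution variance close to one in the direction of $h$.

\section{Preliminaries and main results}

Each distribution of examples $(x,y)\in\ell_2\times\R$ that we use has $x$ in
a finite-dimensional subspace, which we write as $\R^d$. The risk of $\theta$
under $Q$ is $R_Q(\theta)=\E_{(x,y)\sim Q}[(y-\theta\cdot x)^2]$. Its excess
risk is $\Delta_Q(\theta)=R_Q(\theta)-R_Q^*$, where $R_Q^*$ is the least risk
of a measurable predictor. For a sample $S$ with design matrix
$X\in\R^{n\times d}$ and label vector $Y\in\R^n$, the \emph{least-norm
interpolant} is $h=X^+Y$, the shortest least-squares solution. We say that
$h$ \emph{interpolates} if $Xh=Y$. Norms are Euclidean for vectors and
operator norms for matrices.

A \emph{model-dependent bound} is a function
$\eps(\theta,n,\delta)\in[0,\infty]$ that is Borel in $\theta$. It is
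\emph{valid} for a class of distributions if, for each $Q$ in the class, each
$n$ and each $\delta\in(0,1)$,
\[
\Pr_{S\sim Q^n}[\Delta_Q(h)>\eps(h,n,\delta)]\le\delta .
\]
It is \emph{weakly valid} if it only satisfies
\[
\Pr_{S\sim Q^n}[h\text{ interpolates and }\Delta_Q(h)>\eps(h,n,\delta)]\le\delta .
\]
A valid bound that takes the training error as a further argument gives a
weakly valid bound when that argument is set to zero. A valid bound on the
generalization gap is also weakly valid, since the gap of an interpolating
predictor is its risk.

Let $\cG_1$ be the class of centered Gaussian distributions of $(x,y)$ whose
covariance has norm at most $1$, and let $\cG_2$ be the class of mixtures of
two members of $\cG_1$. All of these have \emph{unit scale} in the sense of
\citet{bl}, that is, they are sub-Gaussian with parameter $1$. For
$Q\in\cG_2$ we have $R_Q(\theta)\le\|(\theta,-1)\|^2$, so the \emph{trivial
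bound} $1+\|\theta\|^2$ is valid for $\cG_2$.

We write $\Lin(\Sigma,\theta^*,\sigma)$ for the distribution with
$x\sim\cN(0,\Sigma)$ and $y\mid x\sim\cN(\theta^*\cdot x,\sigma^2)$.

\begin{definition}\label{d:benign}
Let $P_n=\Lin(\Sigma_n,\theta_n^*,\sigma)$, where $\sigma>0$ is fixed,
$\|\theta^*_n\|$ is bounded, and $\Sigma_n$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_d>0$. The sequence $P_1,P_2,\ldots$ is
\emph{benign} if there is a $k=k_n$ such that, with $T=\sum_{i>k}\lambda_i$,
\[
\frac kn\to0,\qquad \frac Tn\to0,\qquad
\frac{n\sum_{i>k}\lambda_i^2}{T^2}\to0 .
\]
For such a sequence we put $L_n=\sigma^2n/T$, which tends to infinity.
\end{definition}

These are the conditions of \citet{bllt}, in the slightly more general form
given by \citet[Section~4]{kzss}, who show that they imply
$\Delta_{P_n}(h)\to0$ in probability. Our main result says that no
model-dependent bound reflects this.

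\begin{theorem}\label{t:main}
For every benign sequence there are numbers $\gamma_n\to0$ such that, for
every bound $\eps$ that is weakly valid for $\cG_2$, every $n$ and every
$\delta\in(0,1)$,
\[
\Pr_{S\sim P_n^n}\left[\eps(h,n,\delta)\ge(1-\gamma_n)(1+\|h\|^2)\right]
\ge1-\delta-\gamma_n .
\]
Moreover, $\|h\|^2/L_n\to1$ in probability.
\end{theorem}

The leading constant cannot be improved, because the trivial bound is valid.
To recover Theorem~1 of \citet{bl} for large $n$, take
$P_n=\Lin(n^{-4}I_{n^2},0,1)$, which is ``innocuous'' in their sense. The
excess risk is then a ratio $\chi^2_n/\chi^2_{n^2-n+1}$ of chi-squared
variables (see Lemma~\ref{l:wishart}), so it has order $1/n$, while
$L_n=n^3$.

The next result needs validity only for Gaussian distributions with the
correct conditional law of $y$ given $x$.

\begin{theorem}\label{t:known}
Let $P_n=\Lin(\Sigma_n,\theta_n^*,\sigma)$ be benign. Let $t>0$ be such that
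the covariance $\Gamma_n$ of $(x,y)$ under
$\Lin((1+t/\sigma^2)\Sigma_n,\theta_n^*,\sigma)$ satisfies
$\limsup_n\|\Gamma_n\|<1$. Suppose that, at each sample size $n$, the bound
$\eps$ is weakly valid for the members of $\cG_1$ of the form
$\Lin(\Sigma',\theta_n^*,\sigma)$. Then, for all $\delta\in(0,1)$,
\[
\limsup_{n\to\infty}\ \Pr_{S\sim P_n^n}[\eps(h,n,\delta)\le t]
\le\delta\sqrt{1+t/\sigma^2}.
\]
\end{theorem}

Some $t>0$ qualifies whenever the covariance of $P_n$ has norm bounded by a
constant less than $1$. So the dependence on the covariance in the bounds of
\citet{kzss} cannot be replaced by knowledge of $\sigma$, $\theta^*$ and the
training error. If $\|\Sigma_n\|\to0$ and $\sigma<1$, then every $t$
qualifies, and we get a lower bound of order $\sigma^2/\delta^2$. Our last
result shows that $1/\delta^2$ is the exact order for $\cG_1$, whatever the
spectrum.

\begin{theorem}\label{t:gauss}
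Let $P_n\in\cG_1$ be benign and let $\alpha\in(0,1)$. There are constants
$c_1,c_2>0$ for which the following hold.
\begin{enumerate}
\item[(i)] If $\eps$ is valid for $\cG_1$ and $0<\delta\le\sqrt{c_1}$, then
$\liminf_n\Pr_{S\sim P_n^n}[\eps(h,n,\delta)>c_1/\delta^2]\ge1-\alpha$.
\item[(ii)] There is a bound $\eps$, valid for $\cG_1$, such that
$\liminf_n\Pr_{S\sim P_n^n}[\eps(h,n,\delta)\le c_2/\delta^2]\ge1-\alpha$
for all $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

The bound in (ii) is tailored to the sequence $P_n$. It shows that $\cG_2$
cannot be replaced by $\cG_1$ in Theorem~\ref{t:main}. Part~(i), unlike the
other lower bounds, assumes validity rather than weak validity. We make no
claim about bounds that may inspect the entire sample.

\section{Proof of Theorem~\protect\ref{t:main}}\label{s:main}

Throughout the proofs, $n$ is large and is often dropped from the notation.
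We work in an eigenbasis of $\Sigma$, and we use the subscripts $\le$ and $>$
for the first $k$ coordinates and the remaining ones. For a sample from $P_n$
we write $Y=X\theta^*+\sigma\omega$, where $\omega$ is standard Gaussian.

We need two lemmas of a familiar kind; compare \citet{bllt} and \citet{kzss}.
Their proofs are in Appendix~\ref{a:basic}.

\begin{lemma}\label{l:gram}
If $Z$ has $q$ independent $\cN(0,\Lambda)$ rows and $u\ge q$, then, with
probability at least $1-2e^{-u}$,
\[
\|ZZ^\top-\tr(\Lambda)I\|\le8\sqrt{u\|\Lambda\|\tr(\Lambda)}+16u\|\Lambda\| .
\]
\end{lemma}

\begin{lemma}\label{l:basic}
In Definition~\ref{d:benign}, $k$ can be chosen so that, in addition, $k\ge1$
and $n\lambda_{k+1}/T\to0$. This changes $T$ by a factor $1-o(1)$. For this
choice there is a $c>0$ such that a sample of size $n$ or $n-1$ from $P_n$
satisfies the following with probability at least $1-e^{-cn}$:
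\begin{enumerate}
\item[(a)] all eigenvalues of $X_>X_>^\top$ are $(1+o(1))T$; hence all
eigenvalues of $XX^\top$ are at least $(1-o(1))T$, and all but the $k$
largest are at most $(1+o(1))T$;
\item[(b)] $X_\le^\top X_\le\succeq(n/2)\Sigma_\le$ and $\|\omega\|^2\le2n$.
\end{enumerate}
Also, $\|h\|^2/L_n\to1$ in probability.
\end{lemma}

We use this $k$ from now on. Note that $\lambda_{k+1}\to0$.

Let $\spn(S)\subseteq\R^{d+1}$ be the linear span of the examples in $S$. A
vector $\theta$ fits $S$ exactly if and only if $(\theta,-1)$ is orthogonal
to $\spn(S)$. Thus $\spn(S)$ determines whether $h$ interpolates and, if it
does, determines $h$. We will construct a random $Q_n\in\cG_2$ under which
the span has nearly the same law as under $P_n$, but $h$ has risk close to
$L_n$.

It helps to change coordinates. Define
\[
v=\sigma^2+\theta_>^{*\top}\Sigma_>\theta^*_>,\qquad
\beta=\Sigma_>\theta^*_>/v,\qquad
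\tilde y=y-\theta^*_\le\cdot x_\le,\qquad z=x_>-\tilde y\beta .
\]
The map $(x,y)\mapsto(x_\le,\tilde y,z)$ is linear and invertible. Under
$P_n$ the three new components are independent centered Gaussians, with
covariances $\Sigma_\le$, $v$ and $\Lambda=\Sigma_>-v\beta\beta^\top$. Since
$P_n$ is nondegenerate, $0\prec\Lambda\preceq\Sigma_>$. Also,
\begin{equation}\label{e:beta}
v\to\sigma^2,\qquad
\|\beta\|\sqrt{L_n}=O\left(\frac{n\lambda_{k+1}}{T}\sqrt{\frac Tn}\right)\to0 .
\end{equation}
The point with new coordinates $(0,0,z)$ is the example $x=(0,z)$, $y=0$. The
point $(0,1,z)$ is the example $x=(0,\beta+z)$, $y=1$. Row spaces below are
written in the new coordinates. Put $j=n-k-1$.

\begin{lemma}\label{l:spanP}
There is a random invertible $(k+1)\times(k+1)$ matrix $F$ with last row
$(0,\ldots,0,1)$ such that, for $S\sim P_n^n$, $\spn(S)$ is distributed as
the row space of
\[
M(s)=\begin{pmatrix}F&\begin{pmatrix}G_0\\ s\,g^\top\end{pmatrix}\\[2ex]
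0&G\end{pmatrix}.
\]
Here $s>0$ has $s^{-2}\sim v\chi^2_{n-k}$; the $k$ rows of $G_0$, the vector
$g$ and the $j$ rows of $G$ are $\cN(0,\Lambda)$; and these vectors, $s$ and
$F$ are mutually independent.
\end{lemma}
\begin{proof}
Stack the examples as rows. Multiply on the left by an orthogonal matrix,
depending only on $X_\le$, that makes the last $n-k$ rows of $X_\le$ zero.
The $\tilde y$ column is still $\cN(0,vI)$ and independent of $X_\le$. Next
rotate the last $n-k$ rows so that their $\tilde y$ entries become
$(\rho,0,\ldots,0)$ with $\rho>0$. Then $\rho^2\sim v\chi^2_{n-k}$,
independently of $X_\le$ and of the first $k$ entries of that column. Both
rotations are independent of the $z$ block, so that block keeps its law and
remains independent of the rest. Finally, multiply row $k+1$ by $s=1/\rho$.
\end{proof}

Set
\[
m=\left\lceil\sqrt{nT/\lambda_{k+1}}\right\rceil,\qquad
p=\sqrt{(k+1)/n},\qquad \kappa=\sqrt{m/(m-j)} .
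\]
Then $n/m$, $m\lambda_{k+1}/T$ and $p$ tend to $0$, and $\kappa\to1$.

\begin{definition}\label{d:Q}
For $\eta>0$, the random distribution $Q_n$ is obtained as follows.
\begin{enumerate}
\item Draw $F,s,G_0$ as in Lemma~\ref{l:spanP}. Independently draw a matrix
$Z$ with $m$ independent $\cN(0,\Lambda)$ rows. Let $H$ be $G_0$ with the row
$\kappa s\,e_1^\top Z$ appended.
\item An example from $Q_n$ is generated from independent
$\zeta\sim\cN(0,I_{k+1})$ and $\xi\sim\cN(0,I_m)$. In the new coordinates, it
is
\[
\begin{cases}
b\,(F^\top\zeta,\ H^\top\zeta+\eta Z^\top\xi)&\text{with probability $p$ (a \emph{rare} example),}\\
(0,\ Z^\top\xi/\|Z\|)&\text{with probability $1-p$ (a \emph{common} example).}
\end{cases}
\]
The factor $b>0$ is chosen so that the covariance of a rare example, in the
original coordinates, has norm $1$.
\end{enumerate}
\end{definition}

A common example has $x=(0,Z^\top\xi/\|Z\|)$ and $y=0$, so its covariance also
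has norm $1$. Thus $Q_n\in\cG_2$ almost surely. In the next two lemmas,
probabilities for $S\sim Q_n^n$ include the draw of $Q_n$.

Let $\cD$ be the event that at least $k+1$ examples in $S$ are rare. Since
$np/(k+1)\to\infty$, Chebyshev's inequality gives $\Pr[\cD]\to1$. Divide the
rare examples by $b$ and multiply the common ones by $\eta\|Z\|$. The matrix
of examples becomes $(DF,\ DH+\eta\Xi'Z)$. Here $\Xi'$ is an $n\times m$
standard Gaussian matrix, and row $i$ of $D$ is $\zeta_i^\top$ if example $i$
is rare and zero otherwise. On $\cD$, the matrix $D$ almost surely has rank
$k+1$. So there is an orthogonal $O$, depending only on $D$, such that $OD$
consists of an invertible block $R$ above $j$ zero rows. Let $\Xi_0$ be the
first $k+1$ rows of $O\Xi'$, let $\Xi$ be the other $j$ rows, and let
$N=R^{-1}\Xi_0$. On $\cD$, then, $\spn(S)$ is the row space of
\begin{equation}\label{e:spanQ}
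W_\eta=\begin{pmatrix}F&H+\eta NZ\\0&\Xi Z\end{pmatrix}.
\end{equation}
Given $\cD$, the pair $(N,\Xi)$ is independent of $(F,s,G_0,Z)$, its law does
not involve $\eta$, and $\Xi$ is standard Gaussian.

\begin{lemma}\label{l:close}
We can choose $\eta=\eta_n$ so that $\Pr[\eta\|N\|>1/n\mid\cD]\le1/n$ and so
that the total variation distance between the laws of $\spn(S)$ under $P_n^n$
and $Q_n^n$ tends to zero.
\end{lemma}
\begin{proof}
Since $\Pr[\cD]\to1$, we may condition on $\cD$.

We first compare $W_\eta$ with $W_0$, for fixed $n$. Given $(F,s,N,\Xi)$, the
right-hand block of $W_\eta$ is $J_\eta\binom{G_0}{Z}$, for an $n\times(k+m)$
matrix $J_\eta$ that is continuous in $\eta$. This block is therefore a
centered Gaussian with covariance $J_\eta J_\eta^\top\otimes\Lambda$. Because
$j<m$, the vector $e_1$ and the rows of $\Xi$ are almost surely linearly
independent. Hence $J_0$ has rank $n$, and the covariance is nonsingular at
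$\eta=0$. The conditional densities thus converge pointwise as $\eta\to0$. By
Scheff\'e's lemma and dominated convergence, $W_\eta\to W_0$ in total
variation. Choose $\eta$ so small that this distance is at most $1/n$ and the
condition on $\|N\|$ holds.

Now consider $W_0$. Let $a$ be the component of $e_1$ orthogonal to the rows
of $\Xi$, and let the rows of $U$ be an orthonormal basis of the row space of
$\Xi$. Row operations replace $\Xi Z$ by $UZ$ and $e_1^\top Z$ by
$a^\top Z$. Given $\Xi$, the vector $Z^\top a/\|a\|$ and the rows of $UZ$ are
independent $\cN(0,\Lambda)$ vectors. So the row space of $W_0$ is
distributed as that of $M(s\sqrt B)$, where $B=\kappa^2\|a\|^2$ is
independent of everything else in $M$.

It remains to compare the laws of $s$ and $s\sqrt B$, or equivalently those
of $\chi^2_{n-k}$ and $\chi^2_{n-k}/B$. The row space of $\Xi$ is a uniformly
random subspace, so $\|a\|^2\sim\mathrm{Beta}((m-j)/2,j/2)$. This gives
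\[
\E[B]=1,\qquad
\E[1/B]=\frac{(m-j)(m-2)}{m(m-j-2)}=1+\frac{2j}{m(m-j-2)} .
\]
For fixed $B$, the relative entropy of $\chi^2_{n-k}$ with respect to
$\chi^2_{n-k}/B$ is $\frac{n-k}2(B-1-\log B)$. By convexity and the
inequality $-\log B\le1/B-1$, the relative entropy with respect to the
mixture over $B$ is at most
\[
\frac{nj}{m(m-j-2)}\le\frac{2n^2}{m^2},
\]
once $m\ge2n+2$. By Pinsker's inequality, the total variation distance is at
most $n/m$, which tends to zero.
\end{proof}

Fix this $\eta$. We next show that $Q_n$ is harmful.

\begin{lemma}\label{l:bad}
For $S\sim Q_n^n$, there is an event of probability $1-o(1)$ on which every
$\theta$ that fits $S$ exactly and has $\|\theta\|^2\le2L_n$ satisfies
$\Delta_{Q_n}(\theta)\ge(1-o(1))L_n$.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the event $\cD$ holds and
\[
\eta\|N\|\le\frac1n,\qquad s\le\frac{1+o(1)}{\sigma\sqrt n},\qquad
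\|Z\|^2\le(1+o(1))T .
\]
The last inequality follows from Lemma~\ref{l:gram} with $u=m$, since
$\Lambda\preceq\Sigma_>$ and $m\lambda_{k+1}=o(T)$.

On this event, row $k+1$ of \eqref{e:spanQ} is $(0,1,Z^\top w)$ for a vector
$w$ with $\|w\|\le\kappa s+\eta\|N\|\le(1+o(1))/(\sigma\sqrt n)$. So the
example $x=(0,\beta+Z^\top w)$, $y=1$ belongs to $\spn(S)$, and
\[
1=\beta\cdot\theta_>+w\cdot Z\theta_> .
\]
By \eqref{e:beta}, the first term on the right is $o(1)$. Hence
$\|Z\theta_>\|^2\ge(1-o(1))\sigma^2n$. Counting only the loss on common
examples,
\[
R_{Q_n}(\theta)\ge(1-p)\frac{\|Z\theta_>\|^2}{\|Z\|^2}\ge(1-o(1))L_n .
\]
Finally, $R^*_{Q_n}\le\E[y^2]\le1=o(L_n)$.
\end{proof}

We can now prove Theorem~\ref{t:main}. Fix $\gamma\in(0,1/2)$. Let $\cA$ be
the set of subspaces $V\subseteq\R^{d+1}$ such that some $\theta$ has
$(\theta,-1)\perp V$, and the shortest such $\theta$ satisfies
\[
\|\theta\|^2\le2L_n\qquad\text{and}\qquad\eps(\theta,n,\delta)<(1-\gamma)L_n .
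\]
Suppose that $S\sim Q_n^n$, that $\spn(S)\in\cA$ and that the event of
Lemma~\ref{l:bad} holds. Then $h$ interpolates and, for large $n$,
$\Delta_{Q_n}(h)>\eps(h,n,\delta)$. Applying weak validity to each
realization of $Q_n$ and averaging, we get
$\Pr[\spn(S)\in\cA]\le\delta+o(1)$. By Lemma~\ref{l:close}, the same holds
for $S\sim P_n^n$. Under $P_n^n$, Lemma~\ref{l:basic} gives
$(1+\|h\|^2)/L_n\to1$ in probability, so
\[
\Pr_{S\sim P_n^n}\left[\eps(h,n,\delta)<(1-2\gamma)(1+\|h\|^2)\right]
\le\delta+o(1).
\]
None of the $o(1)$ terms, and none of the requirements that $n$ be large,
depends on $\eps$ or $\delta$. Letting $\gamma$ tend to zero slowly enough,
and taking $\gamma_n=1$ for small $n$, completes the proof. \qed

\medskip

The argument used only that $\eps$ is a function of $\spn(S)$. So the theorem
also holds for bounds that are given the whole set of linear predictors that
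fit the sample.

\section{Proof of Theorem~\protect\ref{t:known}}

We use the following classical property of Wishart matrices.

\begin{lemma}\label{l:wishart}
Let $G$ be an $m\times q$ standard Gaussian matrix with $m\ge q$. Let
$g\sim\cN(0,I_q)$ and $\chi^2\sim\chi^2_{m-q+1}$, with $G$, $g$ and $\chi>0$
independent. Then $(G^\top G)^{-1/2}g$ has the same law as $g/\chi$.
\end{lemma}
\begin{proof}
Both laws are rotation invariant. The squared norm of the first vector is
distributed as $\|g\|^2((G^\top G)^{-1})_{11}$. The reciprocal of this matrix
entry is the squared distance from the first column of $G$ to the span of the
others, which is $\chi^2_{m-q+1}$.
\end{proof}

Take $t'>t$ so close to $t$ that the hypothesis on $\Gamma_n$ holds for $t'$
too. Let $\nu=\lceil\sigma^2n/t'\rceil$ and $m=n+\nu-1$, so that
$m/\nu\to1+t'/\sigma^2$. Draw $Z$ with $m$ independent $\cN(0,\Sigma)$ rows,
and define
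\[
Q=\Lin(Z^\top Z/\nu,\ \theta^*,\ \sigma).
\]

We first check that $Q\in\cG_1$ with probability $1-o(1)$. Apply
Lemma~\ref{l:gram} to $(Z_\le\Sigma_\le^{-1/2})^\top$ with
$u=\max\{k,\sqrt n\}$, and to $Z_>$ with $u=m$. With probability $1-o(1)$,
for all $w$,
\[
\|Zw\|\le(1+o(1))\sqrt m\,\|\Sigma^{1/2}w\|+\sqrt{2T}\,\|w\| .
\]
Since $\|\Sigma\|\le1$ and $T=o(n)$, this implies
$Z^\top Z/\nu\preceq(1+t'/\sigma^2)\Sigma+o(1)I$. The covariance of
$\Lin(\Sigma',\theta^*,\sigma)$ is the quadratic form
$(w,a)\mapsto(w+a\theta^*)^\top\Sigma'(w+a\theta^*)+\sigma^2a^2$, and
$\|\theta^*\|$ is bounded, so the claim follows.

A sample from $Q$ has design matrix $\Xi Z/\sqrt\nu$, where $\Xi$ is
$n\times m$ standard Gaussian, and an independent noise vector
$\sigma\omega$. Multiply the design and the labels on the left by
$\sqrt\nu(\Xi\Xi^\top)^{-1/2}$. This gives the design $X'$ and the labels
$X'\theta^*+\sigma\omega'$, where
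\[
X'=UZ,\qquad U=(\Xi\Xi^\top)^{-1/2}\Xi,\qquad
\omega'=\sqrt\nu\,(\Xi\Xi^\top)^{-1/2}\omega .
\]
The rows of $U$ are orthonormal. So, taking the draw of $Z$ into account,
$X'$ has independent $\cN(0,\Sigma)$ rows and is independent of
$(\Xi,\omega)$, and hence of $\omega'$. In particular $X'$ has rank $n$. Thus
$h$ interpolates and $h=X'^+(X'\theta^*+\sigma\omega')$. Furthermore,
\[
\Delta_Q(h)=\frac{\|Z(h-\theta^*)\|^2}{\nu}
\ge\frac{\|X'(h-\theta^*)\|^2}\nu=\frac{\sigma^2\|\omega'\|^2}\nu .
\]
Weak validity now gives
\begin{equation}\label{e:known}
\Pr\left[\eps(h,n,\delta)<\sigma^2\|\omega'\|^2/\nu\right]\le\delta+o(1).
\end{equation}

The pair $(X',\omega')$ differs from the design and standardized noise of a
sample from $P_n$ only in the law of $\omega'$. By Lemma~\ref{l:wishart},
this law is multivariate Student with $\nu$ degrees of freedom. Write
$a=\nu/2$ and $b=(n+\nu)/2$. At a point of squared norm $r$, the ratio of the
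standard Gaussian density to the Student density is
\[
\frac{\Gamma(a)}{\Gamma(b)}\,a^{n/2}e^{-r/2}(1+r/\nu)^{b},
\]
which is largest at $r=n$. Stirling's formula states that
$\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\mu(a)}$ with $0<\mu(a)<1/(12a)$. So
the maximum is
\[
\sqrt{b/a}\;e^{\mu(a)-\mu(b)}\le\sqrt{1+n/\nu}\;e^{1/(6\nu)} .
\]
Changing measure in \eqref{e:known}, we obtain
\[
\Pr_{S\sim P_n^n}\left[\eps(h,n,\delta)<\sigma^2\|\omega\|^2/\nu\right]
\le\delta\sqrt{1+t'/\sigma^2}+o(1).
\]
Since $\sigma^2\|\omega\|^2/\nu\to t'>t$ in probability, letting $t'$
decrease to $t$ proves the theorem. \qed

\section{Proof of Theorem~\protect\ref{t:gauss}}

Both parts rest on the same effect. Under a Gaussian distribution, an excess
risk of order $t$ comes with relative fluctuations of $\|h\|$ of order at
least $\sqrt{t/n}$. Under $P_n$, these fluctuations are $O(1/\sqrt n)$. A
harmful Gaussian distribution can therefore imitate $P_n$ with probability
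about $1/\sqrt t$, and no more.

We will use a consequence of Lemma~\ref{l:wishart}. Suppose that $\Sigma'$
has rank $r\le n$ and that $\theta'$ lies in its range. For a sample of size
$n$ from $Q=\Lin(\Sigma',\theta',\sigma')$, the vector $h$ is the ordinary
least-squares estimate within that range. So, in distribution,
\begin{equation}\label{e:ols}
h=\theta'+\sigma'\,\Sigma'^{-1/2}g/\chi,\qquad
\Delta_Q(h)=\sigma'^2\|g\|^2/\chi^2,
\end{equation}
where $g$ is standard Gaussian on the range and $\chi^2\sim\chi^2_{n-r+1}$ is
independent of $g$.

\subsection{The lower bound}

Fix $t\ge1$ and $\kappa\in(0,1]$. Condition on a design $X$ from $P_n$ that
satisfies Lemma~\ref{l:basic}(a) and $\|X\theta^*\|^2\le2n$. Since
$P_n\in\cG_1$, such designs have probability $1-o(1)$, and $\sigma\le1$. All
estimates below are uniform over these designs.

Given $X$, the interpolant under $P_n$ has the law $\cN(\mu,C)$ on the row
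space of $X$, where $\mu=X^+X\theta^*$ and $C=\sigma^2(X^\top X)^+$. We have
$\|\mu\|=O(1)$ and $\mu^\top C^+\mu\le2n/\sigma^2$. The $n$ nonzero
eigenvalues of $C$ are at most $2\sigma^2/T$, and the largest $n-k$ are at
least $\sigma^2/(2T)$. Put
\[
\nu=\lfloor n/(8t)\rfloor,\qquad a=(T/n)^{1/4},\qquad\tau^2=1/(4a^2\nu).
\]
Let $E$ be the span of the top $n-\nu$ eigenvectors of $C$, and let $\Pi$ be
the orthogonal projection onto $E$. Since $\nu\ge k$, we have
$\tau^2\Pi\preceq\rho C$, where $\rho=2T\tau^2/\sigma^2\to0$.

Draw $\theta'\sim\cN(\mu,C-\tau^2\Pi)$. Set
$\theta'_\perp=\theta'-\Pi\theta'$ and $w=\theta'_\perp/\|\theta'_\perp\|^2$,
so that $w\perp E$ and $w\cdot\theta'=1$. Let $Q$ be the law of
\[
x=\tfrac12\xi_0w+a\bigl(\xi-(\xi\cdot\theta')w\bigr),\qquad
y=\theta'\cdot x+\tfrac12\xi_1=\tfrac12(\xi_0+\xi_1),
\]
where $\xi_0,\xi_1\sim\cN(0,1)$ and $\xi\sim\cN(0,\Pi)$ are independent.

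The vector $\theta'_\perp$ has $\nu-k$ independent Gaussian coordinates of
variance at least $\sigma^2/(2T)$, so $\|w\|^2=O(T/n)$ with probability
$1-o(1)$. Also, $\E\|\theta'\|^2=O(n/T)$. Hence $\|w\|$ and
$a(1+\|\theta'\|\|w\|)$ tend to zero in probability, and so does the norm of
the covariance of $x$ under $Q$. As $y$ has variance $1/2$, we get
$Q\in\cG_1$ with probability $1-o(1)$.

The support of $x$ is $E+\R\theta'$, which has dimension $n-\nu+1$. For
$u_0\in\R$ and $u\in E$, we have
$(u_0\theta'+u)\cdot x=u_0\xi_0/2+a\,u\cdot\xi$. Applying \eqref{e:ols} to
the standard Gaussian features $(\xi_0,\xi)$ shows that, under $Q^n$, we can
represent
\[
h=(1+\eta)\theta'+\frac{g}{2a\chi},\qquad\eta=\frac{g_0}\chi,\qquad
\Delta_Q(h)=\frac{g_0^2+\|g\|^2}{4\chi^2},
\]
where $g_0\sim\cN(0,1)$, $g\sim\cN(0,\Pi)$, $\chi^2\sim\chi^2_\nu$ and
$\theta'$ are independent. The excess risk converges in probability to
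$(8t-1)/4>t$. By validity,
\begin{equation}\label{e:lowerQ}
\Pr_{\theta',\,S\sim Q^n}[\eps(h,n,\delta)\le t]\le\delta+o(1).
\end{equation}

Let $\cF$ be the event that $|\eta|$ and $\rho|\nu/\chi^2-1|$ are both at
most $\kappa/\sqrt n$. The second condition holds with probability $1-o(1)$,
because $\rho\to0$. Therefore
\[
\Pr[\cF]\to\Pr\left[|g_0|\le\kappa/\sqrt{8t}\right]\ge\frac{\kappa}{6\sqrt t}.
\]
Given $(g_0,\chi)$, the vector $h$ is Gaussian with mean $(1+\eta)\mu$ and
covariance $(1+\eta)^2(C-\tau^2\Pi)+(\nu/\chi^2)\tau^2\Pi$. The eigenvalues
of this covariance relative to $C$ are
\[
r_i=(1-\rho_i)(1+\eta)^2+\rho_i\nu/\chi^2,\qquad i=1,\ldots,n,
\]
for some $\rho_i\in[0,\rho]$. On $\cF$ we have $|r_i-1|\le4\kappa/\sqrt n$.
Since $r-1-\log r\le(r-1)^2$ for $r\ge1/2$, the relative entropy of this
Gaussian with respect to $\cN(\mu,C)$ is then
\[
\frac12\Bigl(\eta^2\mu^\top C^+\mu+\sum_i(r_i-1-\log r_i)\Bigr)
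\le\frac{\kappa^2}{\sigma^2}+8\kappa^2\le\frac{9\kappa^2}{\sigma^2}.
\]
By Pinsker's inequality, the total variation distance is at most
$3\kappa/\sigma$. So the left side of \eqref{e:lowerQ} is at least
\[
\Pr[\cF]\left(\Pr_{S\sim P_n^n}[\eps(h,n,\delta)\le t\mid X]-3\kappa/\sigma\right).
\]
Averaging over $X$, we conclude that
\[
\limsup_n\Pr_{S\sim P_n^n}[\eps(h,n,\delta)\le t]
\le\frac{3\kappa}\sigma+\frac{6\delta\sqrt t}\kappa .
\]
Taking $\kappa=\alpha\sigma/6$, $c_1=(\alpha^2\sigma/72)^2$ and
$t=c_1/\delta^2$ proves part~(i). \qed

\subsection{The upper bound}

The following two lemmas are proved in Appendices~\ref{a:spread}
and~\ref{a:tight}.

\begin{lemma}\label{l:spread}
For every $Q\in\cG_1$, every $n$, every $t\ge32$ and every interval $J$ of
length $|J|$,
\[
\Pr_{S\sim Q^n}\left[\Delta_Q(h)>t\text{ and }\log\|h\|^2\in J\right]
\le\frac{3+2|J|\sqrt n}{\sqrt t}+e^{-n/2}.
\]
\end{lemma}

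\begin{lemma}\label{l:tight}
For every benign sequence and every $\alpha\in(0,1)$, there are a constant
$A$ and intervals $J_n$ of length $A/\sqrt n$ such that
$\liminf_n\Pr_{S\sim P_n^n}[\log\|h\|^2\in J_n]\ge1-\alpha$.
\end{lemma}

Let $c_2=4(3+2A)^2$, which exceeds $32$, and define
\[
\eps(\theta,n,\delta)=
\begin{cases}
c_2/\delta^2&\text{if }\log\|\theta\|^2\in J_n\text{ and }n\ge2\log(2/\delta),\\
1+\|\theta\|^2&\text{otherwise.}
\end{cases}
\]
For $Q\in\cG_1$, this bound can fail only in the first case. By
Lemma~\ref{l:spread}, it does so with probability at most
$\delta/2+\delta/2$. So it is valid for $\cG_1$, and Lemma~\ref{l:tight}
gives part~(ii). \qed

\appendix

\section{Proofs of Lemmas~\protect\ref{l:gram} and~\protect\ref{l:basic}}
\label{a:basic}

We begin with Lemma~\ref{l:gram}. For a unit vector $w$, we have
$Z^\top w\sim\cN(0,\Lambda)$. Lemma~1 of \citet{lm} gives, for all $s>0$,
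\[
\Pr\left[\bigl|\|Z^\top w\|^2-\tr(\Lambda)\bigr|
>2\sqrt{s\,\tr(\Lambda^2)}+2s\|\Lambda\|\right]\le2e^{-s}.
\]
The unit sphere of $\R^q$ has a $1/4$-net with at most $9^q\le e^{3u}$
points, and the norm of a symmetric matrix is at most twice the largest
absolute value of its quadratic form on such a net~\citep[Chapter~4]{ver}.
Take $s=4u$, apply a union bound, and use
$\tr(\Lambda^2)\le\|\Lambda\|\tr(\Lambda)$. \qed

\medskip

For Lemma~\ref{l:basic}, start with $k$ as in Definition~\ref{d:benign}. Let
$R=T^2/\sum_{i>k}\lambda_i^2$, so that $R/n\to\infty$ and $d-k\ge R$. Put
$\ell=\lceil n\sqrt{n/R}\rceil=o(n)$. By the Cauchy--Schwarz inequality and
the ordering of the eigenvalues,
\[
\sum_{k<i\le k+\ell}\lambda_i\le T\sqrt{\ell/R}=o(T),\qquad
\lambda_{k+\ell+1}\le\frac{T}{\sqrt{R\ell}}\le\frac Tn\Bigl(\frac nR\Bigr)^{1/4}.
\]
So $k+\ell$ has the required properties, and we rename it $k$.

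The first statement of (a) is Lemma~\ref{l:gram} for $X_>$ with $u=n$. The
second follows because $XX^\top-X_>X_>^\top$ is positive semidefinite of rank
at most $k$. For (b), apply Lemma~\ref{l:gram} to
$(X_\le\Sigma_\le^{-1/2})^\top$ and to $\omega^\top$, with $u=n/1000$.

Finally, $h=X^+X\theta^*+\sigma X^+\omega$. The first term has norm
$O(1)=o(\sqrt{L_n})$. For the second,
$\|X^+\omega\|^2=\omega^\top(XX^\top)^{-1}\omega$. Given an $X$ that
satisfies (a), this lies between $(1-o(1))\chi^2_{n-k}/T$ and
$(1+o(1))\chi^2_n/T$, for chi-squared variables with the indicated degrees of
freedom. Hence $\|h\|^2/L_n\to1$ in probability. \qed

\section{Proof of Lemma~\protect\ref{l:spread}}\label{a:spread}

We need an anti-concentration inequality. Its proof is the rotation argument
that \citet{kane} used to bound Gaussian surface area.

\begin{lemma}\label{l:rotate}
Let $\psi$ be a smooth function on an open subset of $\R^q$ of full measure.
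Suppose that, for all $w,w'\in\R^q$, the function
$\phi\mapsto\psi(w\cos\phi+w'\sin\phi)$, on the part of $[0,2\pi)$ where it
is defined, takes all but finitely many values at most $8$ times. Then, for
$g\sim\cN(0,I_q)$, every interval $J$ and every $\ell>0$,
\[
\Pr[\psi(g)\in J\text{ and }\|\nabla\psi(g)\|\ge\ell]\le2|J|/\ell .
\]
\end{lemma}
\begin{proof}
Let $\tilde g$ be an independent copy of $g$, and let
$g_\phi=g\cos\phi+\tilde g\sin\phi$. By the one-dimensional change of
variables formula, counting multiplicities,
\[
\int_0^{2\pi}\Bigl|\frac{d}{d\phi}\psi(g_\phi)\Bigr|\,1_{\psi(g_\phi)\in J}\,d\phi\le8|J| .
\]
For each $\phi$, the vectors $g_\phi$ and $dg_\phi/d\phi$ are independent
standard Gaussians. So the expectation of the left side is
$2\pi\sqrt{2/\pi}\;\E[\|\nabla\psi(g)\|1_{\psi(g)\in J}]$. Since
$2\pi\sqrt{2/\pi}>4$, Markov's inequality finishes the proof.
\end{proof}

Let $Q\in\cG_1$ and $v=\E[y^2]\le1$. If $v=0$, then $h=0$ has risk zero, so
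assume that $v>0$. Let $r$ be the rank of the covariance of $x$.

\paragraph{The case $r\ge n$.}
Write $x=y\beta+z$, where $\beta=\E[yx]/v$ and $z\sim\cN(0,\Lambda)$ is
independent of $y$. Then
\begin{equation}\label{e:split}
\Delta_Q(h)\le R_Q(h)=v(1-\beta\cdot h)^2+h^\top\Lambda h .
\end{equation}
Rotate the sample so that its labels become $(\rho,0,\ldots,0)$, where
$\rho=\|Y\|$ satisfies $\E[\rho]\le\sqrt n$. The rows of the design become
$\rho\beta+z_1,z_2,\ldots,z_n$, where the $z_i$ are independent
$\cN(0,\Lambda)$ vectors, independent of $\rho$. These rows are almost surely
linearly independent. Write $z_1=\Lambda^{1/2}g$ with $g$ standard Gaussian,
and let $\Pi$ project onto the orthogonal complement of $z_2,\ldots,z_n$.
Then
\[
h=\frac u{\|u\|^2},\qquad\text{where }u=\Pi(\beta+\Lambda^{1/2}g/\rho)\ne0 .
\]
Condition on $\rho$ and $\Pi$. If $\Delta_Q(h)>t$, then one of the two terms
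on the right of \eqref{e:split} exceeds $t/2$.

For the second term, consider $\psi(g)=\log\|h\|^2=-\log\|u\|^2$. Along each
curve in Lemma~\ref{l:rotate}, $\|u\|^2$ is a trigonometric polynomial of
degree at most $2$, so that lemma applies. We have
$\nabla\psi=-2\Lambda^{1/2}h/\rho$, so $h^\top\Lambda h>t/2$ implies
$\|\nabla\psi\|\ge\sqrt{2t}/\rho$. Averaging over $\rho$ and $\Pi$,
\[
\Pr[h^\top\Lambda h>t/2\text{ and }\log\|h\|^2\in J]\le2|J|\sqrt{n/t}.
\]

If the first term exceeds $t/2$, then
$|\beta\cdot h|>\sqrt{t/2}-1\ge\sqrt{t/8}$. In particular $b=\Pi\beta$ is
nonzero. Since $\|u\|\ge|b\cdot u|/\|b\|$,
\[
|\beta\cdot h|=\frac{|b\cdot u|}{\|u\|^2}\le\frac{\|b\|^2}{|b\cdot u|}.
\]
Hence $|b\cdot u|/\|b\|^2<\sqrt{8/t}\le1/2$. The variable $b\cdot u/\|b\|^2$
is Gaussian with mean $1$. If it is constant, this event is impossible.
Otherwise its density on $[-1/2,1/2]$ is at most
$\sup_{s>0}e^{-1/(8s^2)}/(s\sqrt{2\pi})<1/2$. So the event has probability at
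most $\sqrt{8/t}\le3/\sqrt t$. Adding the two estimates settles this case.

\paragraph{The case $r<n$.}
Write $Q=\Lin(\Sigma',\theta',\sigma')$ with $\theta'$ in the range of
$\Sigma'$, so that $\|\Sigma'^{1/2}\theta'\|^2+\sigma'^2=v\le1$. If $r=0$ or
$\sigma'=0$, the excess risk is zero. Otherwise use \eqref{e:ols}, writing
$\chi=\|g'\|$ for a standard Gaussian vector $g'$, and put
$M=\sigma'\Sigma'^{-1/2}$. Let $\psi(g,g')=\log\|h\|^2$, which is smooth
where $g'\ne0$ and $h\ne0$. The equation $\|h\|^2=a$ implies
\[
\bigl(\|g'\|^2(\|\theta'\|^2-a)+\|Mg\|^2\bigr)^2-4\|g'\|^2(\theta'\cdot Mg)^2=0 .
\]
Along a curve in Lemma~\ref{l:rotate}, the left side is a trigonometric
polynomial of degree at most $4$, so it has at most $8$ zeros unless it
vanishes identically. At a point with $g'\ne0$ it is a quadratic in $a$ with
nonzero leading coefficient. So, on a curve that meets the domain of $\psi$,
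it vanishes identically for at most two values of $a$. Thus
Lemma~\ref{l:rotate} applies.

Differentiating,
\[
\|\nabla_g\psi\|=\frac{2\sigma'\|\Sigma'^{-1/2}h\|}{\chi\|h\|^2},\qquad
\|\nabla_{g'}\psi\|=\frac{2|h\cdot(h-\theta')|}{\chi\|h\|^2}.
\]
We also have
$\|h\|^2\le\|\Sigma'^{1/2}\theta'\|\,\|\Sigma'^{-1/2}h\|+|h\cdot(h-\theta')|$.
Multiplying this by $2\sigma'/(\chi\|h\|^2)$ and using the Cauchy--Schwarz
inequality,
\[
\frac{2\sigma'}\chi
\le\|\Sigma'^{1/2}\theta'\|\,\|\nabla_g\psi\|+\sigma'\|\nabla_{g'}\psi\|
\le\|\nabla\psi\| .
\]
If $\Delta_Q(h)>t$ and $\|g\|^2\le4n$, then \eqref{e:ols} gives
$2\sigma'/\chi>\sqrt{t/n}$. By a Chernoff bound,
$\Pr[\|g\|^2>4n]\le(4e^{-3})^{n/2}\le e^{-n/2}$. Lemma~\ref{l:rotate}
therefore bounds the probability in Lemma~\ref{l:spread} by
$2|J|\sqrt{n/t}+e^{-n/2}$. \qed

\section{Proof of Lemma~\protect\ref{l:tight}}\label{a:tight}

Let $h_{-i}$ be the interpolant of the sample with example $i$ removed. Put
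$f=\min\{\|h\|^2,2L_n\}$ and $f_i=\min\{\|h_{-i}\|^2,2L_n\}$. Since $f_i$
does not depend on example $i$, the Efron--Stein
inequality~\citep[Theorem~3.1]{blm} gives
$\Var[f]\le\sum_i\E[(f-f_i)^2]$.

Let $r_i=y_i-h_{-i}\cdot x_i$, and let $x_i^\perp$ be the component of $x_i$
orthogonal to the other rows of $X$. Then
$h=h_{-i}+r_ix_i^\perp/\|x_i^\perp\|^2$, and the two terms are orthogonal.
Also, $\|x_i^\perp\|^2$ is at least the smallest eigenvalue of $XX^\top$. So,
when the full sample satisfies Lemma~\ref{l:basic}(a),
\[
0\le f-f_i\le r_i^2/\|x_i^\perp\|^2\le2r_i^2/T .
\]
Given the other examples, $r_i\sim\cN(0,R_{P_n}(h_{-i}))$.

We claim that $R_{P_n}(h_{-i})=O(1)$ when the other $n-1$ examples satisfy
(a) and (b) of Lemma~\ref{l:basic}. Write $X$ and $\omega$ for their design
and noise, and let $u=h_{-i}-\theta^*$. Then
\[
\|u\|\le\|\theta^*\|+\sigma\|\omega\|\sqrt{2/T}=O\bigl(\sqrt{n/T}\bigr).
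\]
Hence $u_>^\top\Sigma_>u_>\le\lambda_{k+1}\|u\|^2=o(1)$. Since
$Xu=\sigma\omega$,
\[
\sqrt{(n/2)\,u_\le^\top\Sigma_\le u_\le}\le\|X_\le u_\le\|
\le\sigma\|\omega\|+\sqrt{2T}\,\|u\|=O(\sqrt n).
\]
This proves the claim.

Outside these events we still have $|f-f_i|\le2L_n$. It follows that
\[
\Var[f]=O\left(n/T^2+nL_n^2e^{-cn}\right)=O(L_n^2/n).
\]
By Lemma~\ref{l:basic} and bounded convergence, $\E[f]/L_n\to1$, and
$f=\|h\|^2$ with probability $1-o(1)$. By Chebyshev's inequality, for a large
enough constant $A$, the interval $J_n$ of length $A/\sqrt n$ centered at
$\log\E[f]$ has the required property. \qed

\end{document}
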